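# Learning Where Comparators Move in Non-Stationary Online Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-stationary online structured prediction, online gradient descent keeps the cumulative target loss below $F_T+O(D^2+DP_T)$. Here $F_T$ is the surrogate loss of any comparator sequence of norm at most $D$, and $P_T$ is its path length. This bound charges order $D^2$, the price of learning from scratch, each time the labels are flipped. We ask whether a learner can discover where the comparators move and pay less for movement there. Suppose that they lie in an unknown ellipsoid whose squared semi-axes sum to $R^2\ge1$. We give a polynomial-time algorithm with target loss $F_T+O(R^2+\sqrt R\,P_T)$, for which no single jump costs more than $O(R)$. A label flip then costs $O(D)$, and a switch within an unknown $r$-dimensional subspace costs $O(\sqrt rD)$. If the ellipsoid produces scores of size at most $s$, the coefficient of $P_T$ improves further to $O(1+\min\{s,\sqrt R\})$. The bounds have no logarithmic factors, do not depend on the input dimension, and require no knowledge of the comparators. The main tool is a rank-one dilation of the learner's metric, applied whenever a fixed amount of loss has accumulated. A lower bound shows that our guarantee is minimax optimal jointly in all its parameters.

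## 1 Introduction

Structured prediction covers learning problems whose outputs are discrete objects, such as classes, label sets and rankings. In its online form, a learner receives an input $x_t$, predicts $\hat y_t$, observes the label $y_t$, and suffers a target loss $\ell(\hat y_t,y_t)$.

The target loss is hard to optimize directly. One therefore learns a linear estimator $W$ with a convex surrogate loss $L(Wx,y)$ and decodes the score $Wx$ into a prediction. With suitable randomized decoding, the cumulative target loss exceeds the surrogate loss of the best fixed estimator by an amount independent of the horizon $T$ (Van der Hoeven, 2020; Van der Hoeven et al., 2021; Sakaue et al., 2024).

Sakaue, Bao and Cao (2025) extended this guarantee to moving comparators $U_1,\dots,U_T$. For comparators of norm at most $D$, they show that online gradient descent (OGD) achieves

$$\sum_{t=1}^T\mathbb E\,\ell(\hat y_t,y_t)\le F_T+O(D^2+DP_T),\tag{1}$$

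where

$$F_T=\sum_{t=1}^TL(U_tx_t,y_t),\qquad P_T=\sum_{t=2}^T\|U_t-U_{t-1}\|_{\mathrm F}.$$

Their motivating example is a separable binary stream whose labels are flipped, so that the comparator changes from $U$ to $-U$. Their experiments repeat the flip up to a hundred times.

Every flip adds order $D^2$ to (1), which is the cost of learning an unrelated classifier. OGD can really pay this much, whatever its learning rates (Proposition 5.2). Yet the comparator never leaves the line through $U$. Path length records how far a comparator travels, but not whether it keeps to the same region. Can an efficient learner find that region and pay less for movement inside it?

### 1.1 Our Contribution

We describe the region by an ellipsoid. Suppose that every $U_t$ is within distance $b$ of

$$\Big\{\sum_ja_jV_j:\ \sum_ja_j^2\le1\Big\},\qquad\text{where}\quad\sum_j\|V_j\|_{\mathrm F}^2\le R^2,\quad\max_t\sum_j\|V_jx_t\|_2^2\le s^2 .$$

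The last condition is no restriction when $s=R$. We give one polynomial-time algorithm that knows none of $V_j,R,s,b$ and achieves

$$\sum_{t=1}^T\mathbb E\,\ell(\hat y_t,y_t)\le F_T+O\Big(R^2+\kappa+\sum_{t=2}^T\min\big\{\kappa,\sqrt\kappa\,\|U_t-U_{t-1}\|_{\mathrm F}\big\}\Big),\tag{2}$$

where

$$\kappa=1+b^2+\min\{s^2,R\}.$$

The hidden constant depends only on the two loss parameters in Assumption 2.1. The table lists special cases, up to constants, for comparators of norm at most $D$, with $D\ge1$. Its first row recovers (1).

| Comparators | $(R,s,b)$ | Paid once | Per switch | Per unit of $P_T$ |
|---|---|---|---|---|
| Arbitrary | $(0,0,D)$ | $D^2$ | $D^2$ | $D$ |
| Label flips $\pm U$ | $(D,D,0)$ | $D^2$ | $D$ | $\sqrt D$ |
| In an unknown $r$-dimensional subspace | $(\sqrt rD,\sqrt rD,0)$ | $rD^2$ | $\sqrt rD$ | $r^{1/4}\sqrt D$ |
| Convex combinations of $r$ unknown estimators with norms $\le D$ and score norms $\le1$ | $(\sqrt rD,\sqrt r,0)$ | $rD^2$ | $r$ | $\sqrt r$ |

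For example, let a binary stream switch $S$ times, at unknown moments, among halfspaces of margin $\gamma$ whose normals span an $r$-dimensional space. Then the algorithm makes $O(r/\gamma^2+\sqrt rS/\gamma)$ mistakes in expectation, whereas (1) gives $O((1+S)/\gamma^2)$. No halfspace needs to appear twice.

Our method cuts time into epochs according to accumulated loss. After each epoch, it stretches the metric along one direction summarizing that epoch. If the comparator performed well and moved little, the stretch makes the unknown ellipsoid noticeably smaller in the new metric. Otherwise the ellipsoid at least does not grow. Thus the learner never has to decide which epochs contained a switch.

Our contributions are as follows.

- We obtain the part of (2) involving $s$ with a deterministic sequence of estimators and rank-one updates (Section 3).
- We obtain the part involving $R$, with no assumption on the scores, and combine the two methods (Section 4).
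- We prove that (2) is minimax optimal, and relate further progress on label flips to agnostic learning of halfspaces (Section 5).

### 1.2 Related Work

**Tracking linear predictors.** Path-length bounds for linear prediction go back to Herbster and Warmuth (2001); see Cavallanti et al. (2007) for the perceptron. Like (1), they do not improve when the comparators revisit a region. For a fixed comparator in a known domain, Sakaue (2026) proves horizon-free small-loss bounds governed by a mean width, which is of order $R$ for our ellipsoid. We pay this order per switch without knowing the domain.

**Long-term memory.** Bousquet and Warmuth (2002) track a small pool of recurring experts. The closest work to ours is that of Herbster, Pasteris and Tse (2020), which builds on Herbster et al. (2015). For $S$ switches among $r$ kernel functions $h_j$, they obtain 0-1 regret $\widetilde O\big(\sqrt{(\sum_j\|h_j\|^2+rS)T}\big)$ in polynomial time. They require every $h_j$ to take values $\pm1$ on every input, including rounds in which it is inactive.

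Their performance measure differs from ours. On noiseless data in their setting, (2) gives $O(\sum_j\|h_j\|^2+rS)$ mistakes, with no dependence on $T$. It also applies under a margin condition alone, and to continuous drift. For general online convex optimization, Assos et al. (2026) give conditional lower bounds on the cost per switch of efficient learners, even with two recurring comparators.

**Learning a shared representation.** Learning a subspace or covariance across tasks is a standard idea (Argyriou et al., 2008; Balcan et al., 2015; Alquier et al., 2017; Denevi et al., 2018). In these works the task boundaries are given, and most of them assume i.i.d. data within a task. We assume neither.

**Techniques.** Rank-one stretching comes from space dilation (Shor, 1970) and the rescaled perceptron (Dunagan and Vempala, 2008). Our contraction step resembles the second-order perceptron (Cesa-Bianchi et al., 2005). Section 4 uses work functions (Borodin et al., 1992), the log-determinant analysis of Gaussian priors (Kakade and Ng, 2004), and prediction by log-concave sampling (as in Foster et al., 2018). The new step is to charge the regularization cost of many epochs to one potential, the size of the unknown ellipsoid in the current metric.

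## 2 Preliminaries

We regard $\mathcal H=\mathbb R^{d\times m}$ as a Euclidean space with the Frobenius inner product, and write $\|\cdot\|$ for all Euclidean norms. For $G\in\mathcal H$, the operator $G\otimes G$ maps $U$ to $\langle G,U\rangle G$. For a positive semidefinite operator $A$ on $\mathcal H$, let $\|G\|_A^2=\langle G,AG\rangle$.

### 2.1 Problem Setting

**Losses.** The label set $\mathcal Y$ and prediction set $\hat{\mathcal Y}$ are finite. The target loss $\ell$ takes values in $[0,1]$. The surrogate $L:\mathbb R^d\times\mathcal Y\to\mathbb R_{\ge0}$ is convex in its first argument. A measurable decoder $\pi$ maps scores to distributions over $\hat{\mathcal Y}$.

**Protocol.** We fix an arbitrary sequence $(x_t,y_t)\in\mathbb R^m\times\mathcal Y$ with $\|x_t\|\le1$. To *play* $W\in\mathcal H$ in round $t$ is to predict $\hat y_t\sim\pi(Wx_t)$. Write

$$L_t(W)=L(Wx_t,y_t),\qquad\ell_t(W)=\mathbb E_{\hat y\sim\pi(Wx_t)}\,\ell(\hat y,y_t).$$

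For an interval $J$ of rounds, $F_J$ and $P_J$ denote the surrogate loss and path length of $(U_t)_{t\in J}$.

**Assumptions.** We use the surrogate-gap and self-bounding conditions of Sakaue, Bao and Cao (2025, Section 3), stated for all scores.

**Assumption 2.1.** There are $\alpha\in(0,1)$ and $M>0$ such that, for all $\theta$ and $y$:

1. $\mathbb E_{\hat y\sim\pi(\theta)}\,\ell(\hat y,y)\le(1-\alpha)L(\theta,y)$.
2. Some $z\in\partial L(\theta,y)$ satisfies $\|z\|^2\le2ML(\theta,y)$.

This covers the logistic, smooth hinge and Fenchel–Young examples in that section. Appendix A shows that it also covers the convolutional Fenchel–Young losses of their Section 4.

Our running example is the *binary smooth hinge setting*, with $d=1$, labels $\pm1$ and the 0-1 target loss. Here $L(\theta,y)=f(y\theta)$, where $f(z)=1-2z$ for $z\le0$ and $f(z)=\max\{1-z,0\}^2$ for $z>0$. The decoder predicts against the sign of $\theta$ with probability $f(|\theta|)/2$. Since $f(z)+f(-z)\ge2$, Assumption 2.1 holds with $\alpha=1/2$ and $M=2$.

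Throughout, we set

$$\varepsilon=\alpha/8,\qquad\eta=\varepsilon/(4M).$$

The upper bounds use Assumption 2.1 only through the next lemma.

**Lemma 2.2.** For every $t$ and $W$, one can compute $g=zx_t^\top$ such that $\eta\|g\|^2\le\eta\|z\|^2\le\varepsilon\ell_t(W)$ and

$$L_t(U)\ge(1+8\varepsilon)\ell_t(W)+\langle g,U-W\rangle\qquad\text{for all }U\in\mathcal H.$$

*Proof.* If $L_t(W)=0$, take $z=0$. Otherwise let $p=(1+\alpha)\ell_t(W)/L_t(W)$, which lies in $[0,1]$. Let $z$ be $p$ times the subgradient in Assumption 2.1. The displayed inequality follows from $L_t(U)\ge pL_t(U)$ and convexity. Also, $\|z\|^2\le2Mp^2L_t(W)\le4M\ell_t(W)$. ∎

### 2.2 Confined Comparators

**Definition 2.3.** A sequence $U_1,\dots,U_T$ is *$(R,s,b)$-confined* if there are finitely many $V_j\in\mathcal H$ with $\sum_j\|V_j\|^2\le R^2$ such that, for every $t$,

$$\sum_j\|V_jx_t\|^2\le s^2\qquad\text{and}\qquad\Big\|U_t-\sum_ja_{tj}V_j\Big\|\le b\ \text{ for some }a_t\text{ with }\sum_ja_{tj}^2\le1.$$

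Given such $V_j$, put $\Sigma=\sum_jV_j\otimes V_j$. For $\Lambda\succ0$, define the potential

$$\Phi(\Lambda)=\operatorname{tr}(\Sigma\Lambda)=\sum_j\|V_j\|_\Lambda^2 .$$

It is nonnegative, and $\Phi(I)\le R^2$. It appears only in the analysis.

### 2.3 Dilation

Both algorithms maintain an operator $\Lambda\succ0$, and we always write $A=\Lambda^{-1}$. To *dilate along* $G\ne0$ is to replace $\Lambda$ by

$$\Lambda'=\Lambda-\frac{G\otimes G}{2\|G\|_A^2}.$$

Dilating along $0$ does nothing.

**Lemma 2.4.** A dilation satisfies $0\prec\Lambda'\preceq\Lambda$ and $\det\Lambda'\ge\frac12\det\Lambda$. For a confined sequence, the decrease $\Delta=\Phi(\Lambda)-\Phi(\Lambda')$ is nonnegative, and every $t$ satisfies

$$\langle G,U_t\rangle+\frac\eta4\|G\|_A^2+\frac\eta4\|G\|^2\ge-\frac{2\Delta+b^2}{\eta}.$$

*Proof.* Assume $G\ne0$. We have $\Lambda'=\Lambda^{1/2}(I-\frac12u\otimes u)\Lambda^{1/2}$ for the unit vector $u=A^{1/2}G/\|G\|_A$. This gives the first two claims. Next, $\Delta=\|G\|_\Sigma^2/(2\|G\|_A^2)\ge0$. By Cauchy–Schwarz, $\langle G,U_t\rangle\ge-\|G\|_\Sigma-b\|G\|$. Finally, the AM–GM inequality gives

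$$\|G\|_\Sigma\le\frac\eta4\|G\|_A^2+\frac{2\Delta}\eta,\qquad b\|G\|\le\frac\eta4\|G\|^2+\frac{b^2}\eta.\qquad∎$$

Restarting a regularized learner normally costs about $\|U_t\|^2/\eta$ each time. Lemma 2.4 replaces the ellipsoidal part of this cost by a multiple of $\Delta$, and these terms telescope.

## 3 A Bound for Small Scores via Dilation and Contraction

This section shows that the coefficient of $P_T$ can be governed by the size of the scores instead of the norm of the comparators.

### 3.1 Algorithm

Within an epoch, we run preconditioned gradient descent. Repeated dilations may make some steps too large. In such a round we skip the step and contract the metric along the gradient.

**Algorithm 1** (parameter $k\ge8/\varepsilon$). Start with $\Lambda=I$, $G=0$ and $\sigma=0$. In round $t$:

1. Play $W_t=-\eta(I+A)G$. After observing $y_t$, let $\ell_t=\ell_t(W_t)$ and obtain $g_t=z_tx_t^\top$ from Lemma 2.2.
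2. If $\eta\|g_t\|_A^2\le4\varepsilon\ell_t$, call the round *regular* and set $G\leftarrow G+g_t$ and $\sigma\leftarrow\sigma+\ell_t$.
3. Otherwise, *contract*:
$$\Lambda\leftarrow\Lambda+\delta_t\frac{g_t\otimes g_t}{\|g_t\|_A^2},\qquad\delta_t=\frac{8\ell_t}{\varepsilon k}\le1.$$
4. If $\sigma+\|G\|^2/(16M)\ge k$, the epoch is *complete*. Dilate along $G$, then reset $G$ and $\sigma$ to zero.

By the Sherman–Morrison formula, a round takes $O(d^2m^2)$ operations besides decoding and evaluating the losses and a subgradient.

### 3.2 Main Result

**Theorem 3.1.** Let $U_1,\dots,U_T$ be $(R,s,b)$-confined, and let $k\ge\max\{8/\varepsilon,\,12M(s^2+b^2)/\varepsilon^2\}$. Then Algorithm 1 satisfies

$$(1+\varepsilon)\sum_{t=1}^T\ell_t\le F_T+\frac{2R^2+b^2}\eta+\sum_{t=2}^T\min\big\{2k,\ 4\sqrt{Mk}\,\|U_t-U_{t-1}\|\big\}.$$

*Proof.* Let $q$ be the number of complete epochs.

*Contractions.* Let $\Psi(\Lambda)=\operatorname{tr}(\Lambda-I)-\ln\det\Lambda$. This is nonnegative and initially zero. A dilation increases it by at most $\ln2$.

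In a contraction round, $\|g_t\|_A^2>4\varepsilon\ell_t/\eta\ge4\|z_t\|^2$. Hence

$$\|g_t\|^2\le\tfrac14\|g_t\|_A^2,\qquad\|g_t\|_\Sigma^2=\sum_j\langle z_t,V_jx_t\rangle^2\le\tfrac{s^2}4\|g_t\|_A^2 .$$

So the contraction increases $\Phi$ by at most $s^2\delta_t/4$. It multiplies $\det\Lambda$ by $1+\delta_t$, and therefore changes $\Psi$ by at most $\delta_t/4-\ln(1+\delta_t)\le-\delta_t/4$. Since $\Psi\ge0$, the sum of $\delta_t$ over contraction rounds is at most $4q\ln2\le3q$. Consequently,

$$(1+\varepsilon)\sum_{\text{contractions}}\ell_t\le\frac{\varepsilon kq}2,\tag{3}$$

and contractions increase $\Phi$ by at most $3s^2q/4$ in total.

*Regular rounds.* Fix an epoch $J$ with last round $e$. Let $G_t$ be the value of $G$ in round $t$ just before step 4. Let $G=G_e$, $\sigma$ and $A$ be the values at that point in round $e$. Let $\Delta_J$ be the decrease of $\Phi$ caused by dilating along $G$. If $J$ is the final, incomplete epoch, this dilation is performed only in the analysis.

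During the epoch, the running value of $\frac\eta2\|G\|_{I+A}^2$ starts at zero and does not increase in contraction rounds. In a regular round it changes by

$$-\langle g_t,W_t\rangle+\frac\eta2\|g_t\|_{I+A}^2\le-\langle g_t,W_t\rangle+\frac52\varepsilon\ell_t,$$

where $A$ takes its current value. Sum Lemma 2.2 over the regular rounds and use $L_t\ge0$ in the others. This gives

$$F_J\ge(1+2\varepsilon)\sigma+\frac\eta2\|G\|_{I+A}^2+\sum_{t\in J\text{ regular}}\langle g_t,U_t\rangle .$$

For $t<e$ the test in step 4 failed, so $\|G_t\|\le4\sqrt{Mk}$. Summation by parts yields

$$\sum_{t\in J\text{ regular}}\langle g_t,U_t\rangle=\langle G,U_e\rangle-\sum_{t\in J,\,t<e}\langle G_t,U_{t+1}-U_t\rangle\ge\langle G,U_e\rangle-4\sqrt{Mk}\,P_J .$$

Applying Lemma 2.4 and using $\eta/4=\varepsilon/(16M)$, we obtain

$$(1+\varepsilon)\sigma+\varepsilon\Big(\sigma+\frac{\|G\|^2}{16M}\Big)\le F_J+4\sqrt{Mk}\,P_J+\frac{2\Delta_J+b^2}\eta .$$

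The bracket is at least $k$ when $J$ is complete. Moreover, $\sigma\le k+1$, so $(1+\varepsilon)\sigma+\varepsilon k\le2k$. All terms on the right are nonnegative, and hence

$$(1+\varepsilon)\sigma+\varepsilon k\,\mathbf 1[J\text{ complete}]\le F_J+\min\{2k,4\sqrt{Mk}\,P_J\}+\frac{2\Delta_J+b^2}\eta.\tag{4}$$

*Summation.* Since $\Phi\ge0$, we have $\sum_J\Delta_J\le R^2+3s^2q/4$. Sum (4) over the at most $q+1$ epochs, add (3), and use the subadditivity of $u\mapsto\min\{2k,u\}$. This gives the claimed bound with the extra term

$$q\Big(\frac{3s^2/2+b^2}\eta-\frac{\varepsilon k}2\Big).$$

This term is nonpositive because $k\ge3(s^2+b^2)/(\varepsilon\eta)$. ∎

When $M(s^2+b^2)\ge\alpha$, the smallest admissible $k$ gives

$$\sum_t\ell_t\le F_T+O\Big(\frac M\alpha\big(R^2+b^2+(s+b)P_T\big)\Big)$$

with an absolute constant. The factor $M/\alpha$ is the same as in Sakaue, Bao and Cao (2025, Theorem 3.4).

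## 4 Addressing Arbitrary Scores

A classifier of norm $D$ may have scores as large as $D$, and then Theorem 3.1 does not improve on (1). We now drop the contractions, which were the only place where $s$ was used.

Without contractions, $A$ can have exponentially large eigenvalues, so gradient steps become unstable. However, $\ln\det A$ grows by at most $\ln2$ per epoch, and a Bayesian learner pays only for this quantity. If an epoch has loss about $k$, we can afford about $k$ dilations before resetting $\Lambda$. These epochs have total loss about $k^2$, which absorbs the potential $R^2$ once $k$ is of order $R$.

### 4.1 Algorithm

Fix $k\ge4/\varepsilon^2$, and put $\lambda=2\sqrt{k/\eta}$ and $N=\lceil\varepsilon^2k\rceil$. Consider an epoch with first round $t_0$. The operator $\Lambda\preceq I$ stays fixed during the epoch. Define the *work function* by $\phi_{t_0-1}\equiv0$ and

$$\phi_t(U)=\min_{U'}\big\{\phi_{t-1}(U')+L_t(U')+\lambda\|U-U'\|\big\}.$$

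It is convex, nonnegative and $\lambda$-Lipschitz. By induction, every comparator sequence satisfies

$$\phi_t(U_t)\le F_{[t_0,t]}+\lambda P_{[t_0,t]}.\tag{5}$$

For a *center* $C\in\mathcal H$, define

$$h_t(C)=\min_U\Big\{\phi_t(U)+\frac{\|U-C\|^2}{2\eta}\Big\},\qquad v_t=\min_U\Big\{\phi_t(U)+\frac{\|U\|_\Lambda^2}{2\eta}\Big\}.$$

Let $W_t(C)$ be the minimizer in the definition of $h_{t-1}(C)$. Let $\nu$ be the centered, possibly degenerate, Gaussian distribution with covariance $(\eta/\varepsilon)(A-I)$. Finally, define the weight

$$w_t(C)=e^{-\varepsilon h_t(C)}\,\mathbf 1[h_t(C)<2k].$$

**Algorithm 2** (parameter $k$). Start with $\Lambda=I$. In round $t$:

1. Draw $C$ from the distribution proportional to $w_{t-1}\,d\nu$, and play $W_t(C)$.
2. If $v_t\ge k$, the epoch is *complete*. Let $U^\star$ attain $v_t$, dilate along $G=-\Lambda U^\star/\eta$, and start a new epoch.
3. After every $N$ complete epochs, which form a *phase*, reset $\Lambda$ to $I$.

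We write $\bar\ell_t=\mathbb E_C\,\ell_t(W_t(C))$. The epochs and operators depend only on the data, not on the draws. The distribution in step 1 is log-concave, and Appendix C gives a polynomial-time implementation.

### 4.2 Key Lemmas

The first lemma says that the growth of $h_t(C)$ pays for the target loss of the center $C$. The second bounds the loss of an epoch. Both are proved in Appendix B.

**Lemma 4.1.** If $h_t(C)<2k$, then $h_t(C)\ge h_{t-1}(C)+(1+7\varepsilon)\,\ell_t(W_t(C))$.

**Lemma 4.2.** The distribution in step 1 is well defined. Every epoch $J$, complete or not, satisfies

$$(1+\varepsilon)\sum_{t\in J}\bar\ell_t\le(1-\varepsilon)k .$$

### 4.3 Main Result

**Theorem 4.3.** Let $U_1,\dots,U_T$ be $(R,s,b)$-confined for some $s$, and let $k\ge4\varepsilon^{-2}\max\{1,\sqrt MR,2Mb^2\}$. Then Algorithm 2 satisfies

$$(1+\varepsilon)\sum_{t=1}^T\bar\ell_t\le F_T+\frac{2R^2}\eta+k+\sum_{t=2}^T\min\big\{k,\ \lambda\|U_t-U_{t-1}\|\big\}.$$

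*Proof.* Let $J$ be a complete epoch with last round $e$. Let $\Delta_J$ be the decrease of $\Phi$ at its dilation. Optimality of $U^\star$ gives $G\in\partial\phi_e(U^\star)$. Since $\|U^\star\|_\Lambda^2=\eta^2\|G\|_A^2$, we have

$$\phi_e(U_e)\ge\phi_e(U^\star)+\langle G,U_e-U^\star\rangle=v_e+\frac\eta2\|G\|_A^2+\langle G,U_e\rangle\ge k-\frac{2\Delta_J+b^2}\eta .$$

The last step uses $v_e\ge k$, $A\succeq I$ and Lemma 2.4. By (5) and the nonnegativity of $F_J$ and $\Delta_J$,

$$k\le F_J+\min\{k,\lambda P_J\}+\frac{2\Delta_J+b^2}\eta .$$

The condition on $k$ gives $b^2/\eta\le\varepsilon k/2$. Lemma 4.2 therefore implies

$$(1+\varepsilon)\sum_{t\in J}\bar\ell_t\le F_J+\min\{k,\lambda P_J\}+\Big(\frac{2\Delta_J}\eta-\frac{\varepsilon k}2\Big).$$

Within a phase, $\sum_J\Delta_J\le\Phi(I)\le R^2$. Over a full phase the bracketed terms sum to at most zero, because

$$\frac{N\varepsilon k}2\ge\frac{\varepsilon^3k^2}2\ge\frac{8MR^2}\varepsilon=\frac{2R^2}\eta .$$

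Over the last, unfinished phase they sum to at most $2R^2/\eta$. The final incomplete epoch contributes at most $k$ by Lemma 4.2. Subadditivity of $u\mapsto\min\{k,u\}$ completes the proof. ∎

The argument treats each phase separately. It therefore applies to any interval on which the comparators are confined, with an ellipsoid chosen for that interval. The two partial phases at its ends add at most $2Nk$.

It remains to choose $k$ and the better algorithm. The spare factor $1+\varepsilon$ in both theorems pays for this choice.

**Theorem 4.4.** There is an algorithm, using only $\alpha$ and $M$, that satisfies (2) for every $T$, all $R,s,b\ge0$, and every $(R,s,b)$-confined sequence. Its running time in round $t$ is polynomial in $t,d,m$, in the model of Appendix C.

*Proof.* Let $k_j=2^j\lceil4/\varepsilon^2\rceil$ for $j\ge1$. For each $j$ and each of the two algorithms, create an expert with prior weight $2^{-j-1}$. It plays $0$ for $k_j$ rounds and then starts its algorithm with parameter $k_j$.

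Run Hedge with learning rate $\varepsilon$, charging $\ell_t(W)$ to an expert that plays $W$. For an expert with prior weight $p$ and total loss $H$, the loss of Hedge is at most

$$\frac{\varepsilon H+\ln(1/p)}{1-e^{-\varepsilon}}\le(1+\varepsilon)\Big(H+\frac{\ln(1/p)}\varepsilon\Big)$$

(Freund and Schapire, 1997).

Compare with Algorithm 1 if $s^2\le R$, and with Algorithm 2 otherwise. In either case, the smallest admissible $k_j$ is $O(\kappa)$. The first $k_j$ rounds and the prior weight cost $O(\kappa)$. A suffix of a confined sequence is confined, so Theorem 3.1 or 4.3 applies to the remaining rounds. Taking expectations gives (2).

In round $t$, only $O(1+\log t)$ experts have started, each with $k_j<t$. All others play $0$ and can be merged. ∎

## 5 Lower Bounds

We first show that (2) is optimal for every nondegenerate pair of losses satisfying Assumption 2.1. A *switch* is a round with $U_t\ne U_{t-1}$. The proofs for this section are in Appendix D.

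**Theorem 5.1.** Suppose that $\inf_\theta L(\theta,y)=0$ for every $y$, and that no prediction has zero target loss on all labels. There are $c,c_0>0$, depending only on the losses, with the following property. Let $R\ge s\ge c_0$, let $b,P\ge0$, and let $S\ge0$ be an integer. For every learner there are an instance, in sufficiently large input dimension, and an $(R,s,b)$-confined sequence with $P_T\le P$ and at most $S$ switches, such that

$$\sum_{t=1}^T\mathbb E\,\ell(\hat y_t,y_t)\ge F_T+c\big(R^2+\kappa+\min\{\kappa S,\sqrt\kappa P\}\big).$$

The sum in (2) is at most $\min\{\kappa S,\sqrt\kappa P\}$. Hence the minimax excess over $F_T$ on this class is

$$\Theta\big(R^2+\kappa+\min\{\kappa S,\sqrt\kappa P\}\big),$$

and it is attained in polynomial time.

Next, no choice of learning rates gives OGD such a guarantee. This includes the Polyak-style rule of Sakaue, Bao and Cao (2025).

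**Proposition 5.2.** In the binary smooth hinge setting, let $D^2$ be a positive integer and let $S$ be odd. There is an instance with a $(D,1,0)$-confined sequence $U_t\in\{u,-u\}$ that has $S$ switches and $F_T=0$, on which OGD has expected loss at least $D^2(S+1)/4$. This holds for all nonnegative learning rates, with or without projection onto a centered ball.

On this instance, Algorithm 1 with a constant $k$ has loss $O(D^2+S)$.

Finally, consider flips with arbitrary scores. Theorem 5.1 uses high-dimensional ellipsoids, so it does not show that a flip must cost order $D$. An improvement would, however, carry over to agnostic learning of halfspaces.

**Proposition 5.3.** In the binary smooth hinge setting, suppose that a polynomial-time learner, given $D$, has expected loss at most $F_T+\operatorname{poly}(m,D)+\chi(D)S$ against all sequences $U_t\in\{u,-u\}$ with $\|u\|\le D$ and $S$ switches. Let a distribution with $\|x\|\le1$ satisfy $\Pr[y\langle u,x\rangle<1]\le\mathrm{opt}$ for some such $u$. Then a classifier with expected error at most $(1+2\chi(D))\,\mathrm{opt}+\zeta$ can be learned in time $\operatorname{poly}(m,D,1/\zeta)$.

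The best published polynomial-time approximation ratio that we know of for this problem is $D^{1-o(1)}$ (Long and Servedio, 2011; Birnbaum and Shalev-Shwartz, 2012). Lowering our exponent of $D$ per flip would improve it. Under a random XOR refutation assumption, no constant ratio is possible (Daniely, 2016, Theorem 1.4). Under that assumption, the constant cost per flip in Theorem 3.1 cannot be extended efficiently to arbitrary scores.

## 6 Conclusion

A learner that is told nothing about where the comparators move can still benefit from their confinement. For comparators near an unknown ellipsoid, we determined the minimax excess of target loss over surrogate loss and attained it in polynomial time. In particular, the cost of a label flip falls from $D^2$ to $D$, and to a constant when the scores are bounded.

Several questions remain. Our lower bound concerns the whole class of confined sequences, so particular ellipsoids may admit better rates. For instance, we do not claim that the coefficient $r^{1/4}\sqrt D$ is optimal for $r$-dimensional subspaces. We have not optimized the dependence on $\alpha$ in Section 4. Algorithm 2 is also far more expensive than OGD, and it would be useful to match its guarantee using rank-one updates alone.

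## A Convolutional Fenchel–Young Losses

Let $\ell(\hat y,y)=\langle\rho(y),\ell^\rho(\hat y)\rangle+c(y)$, with $\min_{\hat y}\ell(\hat y,y)=0$ for every $y$ and $\ell\not\equiv0$. Let $L$ be the convolutional Fenchel–Young loss (Cao et al., 2025) generated by a $\beta$-strongly convex $\Omega$ with domain $\operatorname{conv}\rho(\mathcal Y)$. Its decoder $\pi(\theta)$ minimizes $\Omega^*(\theta+\sum_{\hat y}\pi_{\hat y}\ell^\rho(\hat y))$ over distributions $\pi$. Let $\mu$ be the gradient of $\Omega^*$ at the resulting point.

Sakaue, Bao and Cao (2025, Lemmas 4.3 and 4.4 and their proofs) show that $\nabla L(\theta,y)=\mu-\rho(y)$ and

$$L(\theta,y)\ge\mathbb E_{\hat y\sim\pi(\theta)}\,\ell(\hat y,y)+\frac\beta2\|\mu-\rho(y)\|^2 .$$

This gives the self-bounding condition with $M=1/\beta$.

For the gap condition, let $\ell_{\min}$ be the least positive value of $\ell$, and let $B$ be the diameter of $\ell^\rho(\hat{\mathcal Y})$. By first-order optimality, every $\hat y$ in the support of $\pi(\theta)$ minimizes $\langle\mu,\ell^\rho(\cdot)\rangle$. Choose $y^\circ$ with $\ell(y^\circ,y)=0$. Then

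$$\ell(\hat y,y)\le\langle\rho(y)-\mu,\ \ell^\rho(\hat y)-\ell^\rho(y^\circ)\rangle\le B\|\mu-\rho(y)\|.$$

Thus $\ell(\hat y,y)\le\ell(\hat y,y)^2/\ell_{\min}\le B^2\|\mu-\rho(y)\|^2/\ell_{\min}$. Assumption 2.1 follows with $\alpha=\beta\ell_{\min}/(2B^2+\beta\ell_{\min})$. This value can be small when the target loss is finely graded.

## B Proofs of the Lemmas in Section 4

### B.1 Proof of Lemma 4.1

Choose $U$ and $U'$ attaining the two minima that define $h_t(C)$, so that

$$h_t(C)=\phi_{t-1}(U')+L_t(U')+\lambda\|U-U'\|+\frac{\|U-C\|^2}{2\eta}.$$

If $U\ne U'$, stationarity in $U$ gives $\|U-C\|=\eta\lambda$. Then $h_t(C)\ge\eta\lambda^2/2=2k$, contrary to the hypothesis. Hence $U=U'$.

Put $W=W_t(C)$. Strong convexity gives

$$\phi_{t-1}(U)+\frac{\|U-C\|^2}{2\eta}\ge h_{t-1}(C)+\frac{\|U-W\|^2}{2\eta}.$$

With $g$ from Lemma 2.2, we conclude that

$$h_t(C)-h_{t-1}(C)\ge(1+8\varepsilon)\ell_t(W)+\langle g,U-W\rangle+\frac{\|U-W\|^2}{2\eta}\ge(1+8\varepsilon)\ell_t(W)-\frac\eta2\|g\|^2 .$$

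The right side is at least $(1+7\varepsilon)\ell_t(W)$. ∎

### B.2 Proof of Lemma 4.2

Let $J=[t_0,e]$ and $Z_t=\int w_t\,d\nu$. Then $Z_{t_0-1}=1$, and $v_t<k$ for $t_0-1\le t<e$.

*Lower bound on $Z_t$.* Integrating in an eigenbasis of $A$ gives, for every $U$,

$$\int e^{-\varepsilon\|U-C\|^2/(2\eta)}\,d\nu(C)=(\det A)^{-1/2}\,e^{-\varepsilon\|U\|_\Lambda^2/(2\eta)} .$$

Take $U$ attaining $v_t$, and use $h_t(C)\le\phi_t(U)+\|U-C\|^2/(2\eta)$. This gives

$$\int e^{-\varepsilon h_t}\,d\nu\ge(\det A)^{-1/2}e^{-\varepsilon v_t}.$$

At most $N-1\le\varepsilon^2k$ dilations have occurred in the current phase, so $\det A\le e^{\varepsilon^2k}$. The indicator in $w_t$ removes mass at most $e^{-2\varepsilon k}$. Since $k\ge4/\varepsilon^2$, for $t<e$ we obtain

$$Z_t\ge e^{-\varepsilon k-\varepsilon^2k/2}-e^{-2\varepsilon k}\ge\tfrac12e^{-\varepsilon k-\varepsilon^2k/2}\ge e^{-2\varepsilon k}.\tag{6}$$

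In particular, the sampling distribution is well defined.

*Upper bound on $Z_t$.* Put $a=\varepsilon(1+7\varepsilon)$. Lemma 4.1 implies, for every $C$,

$$w_t(C)\le w_{t-1}(C)\,e^{-a\ell_t(W_t(C))}.$$

For $u\in[0,1]$, convexity gives $e^{-au}\le1-(1-e^{-a})u$. Since $\varepsilon\le1/8$,

$$1-e^{-a}\ge\frac a{1+a}\ge\frac{\varepsilon(1+7\varepsilon)}{1+2\varepsilon}\ge\varepsilon(1+4\varepsilon).$$

Therefore $Z_t\le Z_{t-1}\exp(-\varepsilon(1+4\varepsilon)\bar\ell_t)$.

*Combining the bounds.* Apply (6) at $t=e-1$ and use $\bar\ell_e\le1$. Then

$$(1+4\varepsilon)\sum_{t\in J}\bar\ell_t\le k+\frac{\varepsilon k}2+\frac{\ln2}\varepsilon+\frac32\le(1+\varepsilon)k .$$

The claim follows from $(1+\varepsilon)^2\le(1-\varepsilon)(1+4\varepsilon)$. ∎

## C Running Time

We work with real arithmetic and oracles for the decoder, for $\ell_t(\cdot)$, and for values and subgradients of $L$. We count solving an explicit convex program as polynomial time and disregard its numerical precision.

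After unrolling the work function, each of $h_t(C)$, $W_t(C)$, $v_t$ and $U^\star$ is given by a convex program with $O(tdm)$ variables.

For sampling, write $C=\sqrt{\eta/\varepsilon}\,(A-I)^{1/2}\xi$, where $\xi$ lies in the range of $A-I$. This space has dimension less than $N$. Without the indicator, the density of $\xi$ is proportional to $e^{-\psi}$, where

$$\psi(\xi)=\tfrac12\|\xi\|^2+\varepsilon h_{t-1}(C).$$

The function $h_{t-1}$ is a Moreau envelope, so it is convex and $1/\eta$-smooth. Since $A\preceq2^NI$, the function $\psi$ is $1$-strongly convex and $2^N$-smooth. Its minimizer is found by another convex program.

For such a density, the algorithm of Lovász and Vempala (2006) samples within total variation distance $\zeta$. Its number of evaluations is polynomial in the dimension, in $1/\zeta$, and in the logarithm of the condition number, which here is $O(N)$. We enforce the indicator by rejection. By (6), the acceptance probability is at least $1/2$.

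Thus step 1 can be implemented within total variation distance $t^{-2}$ in time $\operatorname{poly}(t,k,d,m)$. The state of Algorithm 2 does not depend on its samples, so these errors add less than $2$ to its expected cumulative loss.

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 5.1

Let $\ell_0=\min_{\hat y}|\mathcal Y|^{-1}\sum_y\ell(\hat y,y)$, which is positive. Choose scores $\theta_y$ with $L(\theta_y,y)\le\ell_0/2$. Let $\varrho\ge1$ bound their norms, and put $c_0=d\varrho^2$.

For integers $n\ge1$ and $q\ge0$, form $q+1$ blocks. Each block presents the basis vectors $e_1,\dots,e_n$ with fresh independent uniform labels. Within a block, let the comparator be the matrix whose $i$th column is $\theta_y$, where $y$ is the label of $e_i$ in that block.

Every learner has expected loss at least $\ell_0$ per round. By averaging, some fixed label sequence satisfies

$$\sum_t\mathbb E\,\ell(\hat y_t,y_t)-F_T\ge(q+1)n\ell_0/2.\tag{7}$$

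The comparators have norm at most $\varrho\sqrt n$, at most $q$ switches, and path length at most $2\varrho\sqrt n\,q$. They are $(R,s,b)$-confined in each of the following cases.

1. If $c_0n\le b^2$, use no $V_j$.
2. If $c_0n\le\min\{s^2,R\}$, use the $dn$ standard basis matrices, each scaled by $\varrho\sqrt n$. Their squared norms sum to $c_0n^2\le R^2$. Their squared score norms on any input sum to $c_0n\le s^2$.
3. If $q=0$ and $c_0n\le R^2$, let $V_1$ be the comparator itself. Its scores have norm at most $\varrho\le s$.

Case 3 with $n=\lfloor R^2/c_0\rfloor$ makes (7) of order $R^2$. For the other terms, take

$$n=\Big\lfloor\frac{\max\{b^2,\min\{s^2,R\}\}}{c_0}\Big\rfloor,\qquad q=\min\Big\{S,\Big\lfloor\frac P{2\varrho\sqrt n}\Big\rfloor\Big\}.$$

Since $R\ge s\ge c_0$, we have $n\ge1$ and $n=\Theta(\kappa)$. Case 1 or case 2 applies, and (7) is $\Omega(\kappa+\min\{\kappa S,\sqrt\kappa P\})$. The larger of the two lower bounds is at least half their sum. ∎

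### D.2 Proof of Proposition 5.2

Let $n=D^2$ and $u=(1,\dots,1)\in\mathbb R^n$. Present $e_1,\dots,e_n$ in each of $S+1$ blocks. All labels are $+1$ in odd blocks and $-1$ in even blocks. The comparators $\pm u$ have zero surrogate loss, and $V_1=u$ shows that they are $(D,1,0)$-confined.

The decoder errs with probability at least $1/2$ whenever $y\theta\le0$. Consider coordinate $i$ of the OGD iterate when $e_i$ arrives in an odd block. If it is nonpositive, that round costs at least $1/2$. If it is positive, the gradient step does not decrease it. Until $e_i$ next arrives, it changes only through projections, which multiply it by positive factors. The next appearance of $e_i$ then costs at least $1/2$.

Each of the $(S+1)/2$ pairs of blocks therefore costs at least $n/2$. ∎

### D.3 Proof of Proposition 5.3

Run the learner on $T$ independent examples. Set $U_t=-u$ when $y_t\langle u,x_t\rangle<0$, and $U_t=u$ otherwise. An example with $y_t\langle u,x_t\rangle<1$ contributes at most $1$ to $F_T$ and accounts for at most two switches. The other examples contribute nothing.

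The expected average error is therefore at most

$$(1+2\chi(D))\,\mathrm{opt}+\operatorname{poly}(m,D)/T .$$

Take $T$ large enough that the last term is at most $\zeta$, and return the learner's prediction rule from a uniformly random round. ∎
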